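# Gradient weight updates are optimal for dimension-free distributed adaptation under memoryless interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centralized model predictive controller (MPC) acts on the nominal model of interacting agents, and each agent counters its matched uncertainty by adapting the weights of $q$ features. We determine which cumulative cost bounds, quadratic in the unknown weights and independent of $q$, can be guaranteed for all bounded feature sequences and all operating conditions. The agents may use any deterministic weight update laws driven by their own past features and measurements. For every memoryless interaction, linear or not, a bound is attainable if and only if a one-step team estimation problem is solvable, and then a gradient law attains it. For linear interactions and quadratic costs, the minimax cost is the value of a semidefinite program. Without noise, the minimax residual energy is finite exactly under a diagonal stability condition. If that condition fails, arbitrarily small gain errors force energy exponential in $q$ on all measurable laws, unless the center sends $\Omega(q)$ bits.

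## I. Introduction

Agents that share a body, a payload or a supply line disturb one another. When one of several aerial vehicles carrying a load corrects for wind, the others feel it through the cables. When one arm of a soft robot stiffens, the sensors of the other arms respond. A central planner can handle such couplings on a nominal model, but it often lacks the bandwidth to follow what each agent learns. Each agent must then adapt from an error signal that is partly caused by the others.

Motivated by the octopus, Mishra, Wang, Gazzola and Chowdhary [1] divided the work between a centralized tube-based MPC [2] and local gradient adaptation [3]. Their agents do not interact, and they leave interacting agents as an extension. That extension raises a question about the architecture itself. When can adaptation be left to the agents, at what cost, and what must the center supply otherwise? An analysis of the gradient law cannot settle this, because least squares, switching or a law not yet invented might succeed where the gradient law fails.

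Later work gives cumulative performance bounds for adaptive MPC [4], and adaptive controllers with very many or infinitely many features [5], [6]. In these results one estimator sees the whole prediction error. Decentralized adaptive control [7], [8] and the passivity theory of networks [9], [10] give sufficient conditions for particular designs. Converse passivity theorems [11] show that passivity is needed for stability against *every* passive system. They do not exclude that *some* update law works.

Optimality among all laws is known for a single learner. The least-mean-squares law is $H_\infty$ optimal [12], and gradient descent is minimax optimal in several online prediction games [13], [14]. Static minimax team problems are solved in [15], where nothing is learnt. We know of no earlier exact characterization for coupled learners with general measurements.

This article makes four contributions.

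* *(a)* For any memoryless interaction and cost, we characterize the attainable dimension-free bounds of the form (4) below, and show that gradient laws attain all of them.
* *(b)* For linear memoryless interactions and quadratic costs, we find the exact minimax cost. Without noise, we also find the least number of linear signals that the center must broadcast to make the residual energy finite.
* *(c)* When this energy is infinite, we prove an exponential lower bound for measurable laws under small gain errors. It survives a number of bits proportional to $q$ from a center that knows the weights.
* *(d)* For stable linear interactions with memory and sensor noise, we give a frequency-wise criterion for a dimension-free bound on both the residuals and the weight increments.

All converses are worst-case over bounded feature sequences. They concern deterministic laws that act only through the weights, without additive probing inputs.

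Section II formulates the problem. Sections III and IV treat the agents and the center. Section V contains the algorithm and the main results, Section VI gives examples, and Section VII concludes. Most proofs are in the appendix.

## II. Problem setup

The Euclidean norm is $|\cdot|$, the Frobenius and induced norms are $\|\cdot\|_F$ and $\|\cdot\|$, and $\|\cdot\|_2$ is the $\ell_2$ norm of a sequence. We write $\mathrm{He}(A)=A+A^*$ and $\mathrm j=\sqrt{-1}$. The standard basis vectors are $e_k$, and $\mathbf 1$ is the vector of ones. Time starts at $t=0$.

Consider $M$ agents with the joint dynamics

$$x_{t+1}=f(x_t)+g(x_t)(u_t+h_t),\tag{1}$$

where

* (1-a) the constraints are $x_t\in\mathcal X$ and $u_t\in\mathbb U\subset\mathbb R^m$, and agent $i$ owns the block $u^i_t\in\mathbb R^{m_i}$;
* (1-b) $h^i_t=W^i\phi^i_t$, where $W^i\in\mathbb R^{m_i\times q}$ is unknown. The feature $\phi^i_t\in\mathbb R^q$ is seen by agent $i$, satisfies $|\phi_t^i|\le1$, and may depend on state and time in any way;
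* (1-c) $u_t=u^m_t+u^a_t$, where the center computes $u^m_t$ and agent $i$ adds $u^{a,i}_t=K^i_t\phi^i_t$.

With the nominal model $\bar f(x,u)=f(x)+g(x)u$, the dynamics become

$$x_{t+1}=\bar f(x_t,u_t^m)+g(x_t)r_t,\qquad r^i_t=(K^i_t+W^i)\phi^i_t.\tag{2}$$

We call $r_t$ the *residual*. An *operating condition* $s_t$, taken from an arbitrary set $\mathcal S$, collects whatever else affects the sensors, such as noise, the state or the current coupling. Put $\omega_t=(r_t,s_t)\in\Omega=\mathbb R^m\times\mathcal S$. After step $t$, agent $i$ measures

$$y^i_t=y^i(\omega_t).\tag{3}$$

The maps $y^i$ are known and otherwise arbitrary. We call (3) a *memoryless interaction*.

**Remark 1.** Suppose that $x^i_{t+1}=f^i(x^i_t)+g^i(x^i_t)\sum_kG_{ik}(u^k_t+h^k_t)$, with $g^i$ of full column rank. The error signal of [1] is the deviation of $x^i_{t+1}$ from its nominal prediction, multiplied by the pseudo-inverse of $g^i(x_t^i)$. Here it equals $y^i_t=\sum_kG_{ik}r^k_t$. The setting of [1] is $G=I$.

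A *weight update law* for agent $i$ is any deterministic rule that computes $K^i_t$ from $t$ and $(\phi^i_\tau,y^i_\tau)_{\tau<t}$. It may be discontinuous and have unlimited memory. The laws of all agents may be designed together.

A *scenario* is a choice of the weights $W^i$ and the sequences $\phi^i_t$ and $s_t$. Given a cost $\ell:\Omega\to\mathbb R$ and numbers $p_i>0$, we seek the guarantee

$$\sum_{t<T}\ell(\omega_t)\le C+\sum_ip_i\|W^i\|_F^2\quad\text{for all }T\text{ and all scenarios}.\tag{4}$$

The cost $\ell=|r|^2$ gives an energy bound, and $\ell=|r|^2-\gamma^2|s|^2$ gives an $H_\infty$ bound. The indicator of $|r|>\epsilon$ counts large residuals.

**Problem Statement 1.** Determine when weight update laws can achieve (4) with constants independent of $q$, construct such laws, and quantify the help needed from the center when there are none.

**Remark 2.** Since (4) holds in all scenarios, it holds whatever the center commands. This is what lets the center stay unaware of the features. Independence of $q$ holds for the bounds in [1], and it is needed for wide networks and kernel features. Our converses apply to laws driven by $(\phi^i,y^i)$. Any other informative signal that a law uses, including a feedback command, must be counted as part of $y^i$.

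## III. Adaptive agents

For maps $\psi_i$ with values in $\mathbb R^{m_i}$, consider the *gradient law*

$$K^i_{t+1}=K^i_t-\psi_i(y^i_t)\,\phi_t^{i\top},\qquad K_0^i=0.\tag{5}$$

Up to normalization, the law in [1] is (5) with a linear $\psi_i$. We regard $\psi_i(y^i)$ as the agent's guess of its own residual. The following inequality asks that these guesses jointly improve on the zero guess by at least the cost:

$$\ell(\omega)\le\sum_ip_i\Big(|r^i|^2-|r^i-\psi_i(y^i(\omega))|^2\Big)\quad\text{for all }\omega\in\Omega.\tag{6}$$

It involves no time, features or weights. Its sufficiency is the classical Lyapunov computation.

**Lemma 1.** *If (6) holds, then (5) achieves (4) with $C=0$ for every $q$. For weights with $\|W^i\|_F\le\bar w_i$, this remains true if each update is projected onto the Frobenius ball of radius $\bar w_i$.*

Let $\mathcal P$ be the set of finitely supported probability measures on $\Omega$. For $\mu\in\mathcal P$, the energy that agent $i$ can explain from its measurement is

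$$\mathcal E_i(\mu)=\mathbb E_\mu\big|\mathbb E_\mu[r^i\mid y^i]\big|^2=\max_{\psi}\ \mathbb E_\mu\big[|r^i|^2-|r^i-\psi(y^i)|^2\big].\tag{7}$$

The next lemma is the main step. Any residual distribution can be imposed on any laws, using weights only large enough to account for the explained energy.

**Lemma 2.** *Let $\mu\in\mathcal P$ and $\varepsilon>0$. For every sufficiently large $T$ there is a $q$ such that, for any weight update laws with $q$ features, some scenario has*

$$\|W^i\|_F^2\le T\big(\mathcal E_i(\mu)+\varepsilon\big)\ \text{ for all }i,\qquad\sum_{t<T}\ell(\omega_t)\ge T\big(\mathbb E_\mu\ell-\varepsilon\big).$$

Lower bounds for a single learner use a fresh orthogonal direction at each step [13], [14]. That device alone needs $\|W^i\|_F^2\approx T\,\mathbb E_\mu|r^i|^2$, whatever the interaction. We instead store the unexplained part of the residual in a randomly permuted table that is reused at every step. The agent's data are independent of the permutation, so it never learns the table.

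**Lemma 3.** *Maps $\psi_i$ satisfying (6) exist if and only if*

$$\mathbb E_\mu\ell\le\sum_ip_i\mathcal E_i(\mu)\quad\text{for all }\mu\in\mathcal P.\tag{8}$$

The *linear-quadratic case* is the one in which $\mathcal S$ is a Euclidean space, possibly $\{0\}$, and

$$r^i=R_i\omega,\qquad y^i=G_i\omega,\qquad\ell(\omega)=\omega^\top\Pi\,\omega.\tag{9}$$

Here $R_i$ selects a block, and $\Pi$ is any symmetric matrix.

**Lemma 4.** *In the case (9), if (6) has a solution, then it has one with linear $\psi_i$ and the same $p_i$.*

Lemma 4 is a form of the optimality of linear decisions in minimax teams, due to Gattami, Bernhardsson and Rantzer [15]. We include a proof because Lemma 3 may produce nonmeasurable maps. All four lemmas are proved in the appendix.

## IV. Centralized controller

### A. Reference tracking

As in [1], the center plans a nominal reference $(\bar x_t,\bar u_t)$ under tightened constraints and tracks it with $u_t^m=\kappa_t(x_t)$. Suppose that bounds $\|W^i\|_F\le\bar w_i$ are known. The following assumption is used only in Proposition 1.

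**Assumption 1.** There are functions $V_t\ge0$ and constants $\bar V,c_1,c_2>0$ and $\lambda\in[0,1)$ such that, whenever $V_t(x)\le\bar V$,

* $x\in\mathcal X$ and $c_1|x-\bar x_t|^2\le V_t(x)$;
* $\kappa_t(x)+u^a\in\mathbb U$ if $|u^{a,i}|\le\bar w_i$ for all $i$;
* $V_{t+1}\big(\bar f(x,\kappa_t(x))+g(x)r\big)\le\lambda V_t(x)+c_2|r|^2$ if $|r^i|\le2\bar w_i$ for all $i$.

For linear nominal dynamics with a stabilizing tube gain and enough constraint tightening, this holds with $V_t$ quadratic in $x-\bar x_t$. An inequality of the last type is proved for a nonlinear MPC in [4, Theorem 3].

### B. Help from the center

We consider two kinds of help. A *linear broadcast* of $k$ signals appends the same vector $Hr_t$, with a fixed $H\in\mathbb R^{k\times m}$, to every $y_t^i$.

With *digital messages*, the center may send each agent a message before $K_t^i$ is computed. The message can be any function of the true weights and of all earlier signals in the network. The center *uses at most $B$ bits in $T$ steps* if, over all admissible scenarios, each agent can receive at most $2^B$ different message sequences in these steps. Silence and timing are therefore counted.

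## V. Algorithm, optimality and stability

**Algorithm 1** (Centralized MPC with interacting adaptive agents)

**Require:** bounds $\bar w_i$ and a solution $(p_i,\psi_i)$ of (6).

1. Set $K^i_0=0$ for every agent.
2. At each time $t$, the center computes $u^m_t=\kappa_t(x_t)$.
3. Agent $i$ applies $u^{m,i}_t+K^i_t\phi^i_t$ and measures $y^i_t$.
4. Agent $i$ updates by (5) and projects onto the ball of radius $\bar w_i$.

Our main result shows that no other weight update law achieves a dimension-free bound (4) that the gradient law misses.

**Theorem 1.** *For any memoryless interaction (3), any cost $\ell$ and any $p_i>0$, the following are equivalent.*

1. *There is a constant $C$ such that, for every $q$, some weight update laws achieve (4).*
2. *Inequality (8) holds.*
3. *The one-step problem (6) has a solution.*
4. *One gradient law (5) achieves (4) with $C=0$ for every $q$.*

*Proof.* Lemma 3 gives 2⇒3, Lemma 1 gives 3⇒4, and 4⇒1 is immediate. Assume 1, and fix $\mu\in\mathcal P$ and $\varepsilon>0$. Applying (4) to the scenario of Lemma 2 gives

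$$T(\mathbb E_\mu\ell-\varepsilon)\le C+T\sum_ip_i\big(\mathcal E_i(\mu)+\varepsilon\big)$$

for all large $T$. Divide by $T$, and let $T\to\infty$ and then $\varepsilon\to0$. ∎

In general the $\psi_i$ come from a compactness argument. In the linear-quadratic case they can be computed. For given $\bar w_i>0$, define the minimax cost

$$J=\sup_q\ \inf_{\text{laws}}\ \sup\sum_{t<T}\ell(\omega_t),$$

where the last supremum is over $T$ and all scenarios with $\|W^i\|_F\le\bar w_i$. Consider the constraint

$$\sum_i\Big(\mathrm{He}(R_i^\top N_iG_i)-p_i^{-1}G_i^\top N_i^\top N_iG_i\Big)\succeq\Pi,\qquad p_i>0.\tag{10}$$

By a Schur complement, it is a linear matrix inequality in $(p_i,N_i)$.

**Theorem 2.** *In the linear-quadratic case (9), with $\inf\emptyset=\infty$,*

$$\begin{aligned}J&=\inf\Big\{\sum_ip_i\bar w_i^2:\ (p_i,N_i)\text{ satisfy (10)}\Big\}\\&=\sup\Big\{\mathbb E\,\ell(\omega):\ \omega\text{ centered Gaussian},\ \mathbb E\big|\mathbb E[r^i\mid y^i]\big|^2\le\bar w_i^2\text{ for all }i\Big\}.\end{aligned}$$

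*For any solution of (10), the law (5) with $\psi_i(y)=N_iy/p_i$ has cost at most $\sum_ip_i\bar w_i^2$ for every $q$.*

Now let $y=Gr$, where $G$ stacks the $G_i$. Call $N$ *local* if it is block diagonal, with its $i$th block mapping $y^i$ to $\mathbb R^{m_i}$. Let $\nu(G)$ be the minimum, over local $N$, of the number of nonpositive eigenvalues of $\mathrm{He}(NG)$.

**Corollary 1.** *Let $y=Gr$ and $\ell=|r|^2$. Then $J<\infty$ if and only if*

$$\mathrm{He}(NG)\succ0\quad\text{for some local }N.\tag{11}$$

*The least number of signals in a linear broadcast that makes $J$ finite is $\nu(G)$.*

For scalar agents with $G_{ii}>0$, condition (11) is Lyapunov diagonal stability of $-G$ [16]. The familiar sufficient condition of passivity theory is thus necessary for every weight update law.

We next allow gain errors of relative size $\delta$:

$$y_t=G\Lambda_tr_t,\qquad\Lambda_t=\mathrm{diag}(\lambda^i_tI_{m_i}),\qquad1\le\lambda_t^i\le1+\delta.\tag{12}$$

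If (11) holds, then (10) with $\Pi=I$ can be satisfied strictly. So (6) persists for small $\delta$, and the energy stays bounded independently of $q$. Otherwise it grows exponentially.

**Theorem 3.** *Suppose that (11) fails, and let $\delta>0$. There is a $c>0$ such that the following holds for all large $q$ and all $T\le e^{cq}$. For any Borel measurable weight update laws, helped by at most $cq$ bits in $T$ steps, some scenario of (12) with $\|W^i\|_F\le1$ has*

$$\sum_{t<T}|r_t|^2\ge cT/q.$$

**Remark 3.** For scalar agents the order of the number of bits is sharp up to a logarithm. Let the center report the sign of $r^i_t$ whenever $|r^i_t|>\epsilon$. Let $\psi_i$ be $\epsilon$ times this sign, and zero on silence. Lemma 1 gives $\sum|r^i_t|\le1/\epsilon$ over the reported steps, so there are at most $\epsilon^{-2}$ of them. With $\epsilon^2=c/(2Mq)$ and $T=q^3$, the center uses $O(q\log q)$ bits, and the energy is at most $O(q)+cT/(2q)$.

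Finally, consider a linear interaction with memory and sensor noise:

$$y_t=\sum_{k=0}^t\mathsf G_kr_{t-k}+d_t,\qquad\sum_k\|\mathsf G_k\|<\infty,\qquad\hat G(\vartheta)=\sum_k\mathsf G_ke^{-\mathrm jk\vartheta}.\tag{13}$$

For a stable linear nominal loop started on its reference, $y^i$ can now include noisy local state deviations and feedback commands.

**Theorem 4.** *For the interaction (13), the following are equivalent.*

1. *There is a constant $C$ such that, for every $q$, some Borel measurable weight update laws guarantee*
$$\sum_{t<T}\Big(|r_t|^2+\sum_i\|K^i_t-K^i_{t-1}\|_F^2\Big)\le C\Big(1+\sum_{t<T}|d_t|^2\Big)\tag{14}$$
*for all $T$, features, noises and weights with $\|W^i\|_F\le1$, where $K^i_{-1}=0$.*
2. *For every $\vartheta$ there is a complex local $N$ with $\mathrm{He}(N\hat G(\vartheta))\succ0$.*

*The equivalence also holds if $K_t^i$ may depend on the current feature $\phi^i_t$.*

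We close the loop for memoryless interactions.

**Proposition 1.** *Let Assumption 1 hold, and let (6) hold with $\ell=|r|^2$. Suppose that $\|W^i\|_F\le\bar w_i$ and $V_0(x_0)+c_2\sum_ip_i\bar w_i^2\le\bar V$. Then Algorithm 1 satisfies (1-a) at all times, and*

$$\sum_t|x_t-\bar x_t|^2\le\frac{V_0(x_0)+c_2\sum_ip_i\|W^i\|_F^2}{c_1(1-\lambda)}.$$

*In particular, $x_t-\bar x_t\to0$.*

Theorems 2–4, Corollary 1 and Proposition 1 are proved in the appendix.

**Remark 4.** Suppose that $\bar f$ is Lipschitz and $|g(x)r|\ge c_0|r|$ for some $c_0>0$. By (2), $|r_t|$ is at most a constant times $|x_{t+1}-\bar x_{t+1}|+|x_t-\bar x_t|+|u_t^m-\bar u_t|$. The lower bounds of Corollary 1 and Theorem 3 then pass, up to a constant, to the quadratic state and input tracking cost of any central controller.

## VI. Examples

Both examples have scalar agents and $\ell=|r|^2$, and both can be solved by hand.

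**Example 1.** Three agents with $\bar w_i=1$ form a ring, $y^i=r^i+a\,r^{i+1}$ with indices modulo 3. Problem (10) is convex and invariant under rotation of the ring, so all agents may use the same $p$ and the same gain $\gamma$. Theorem 2 gives

$$J=\frac{3}{1-\min_\gamma\|I-\gamma G\|^2}.$$

The matrix $G$ is normal, with eigenvalues $1+a$ and $1+ae^{\pm2\pi\mathrm j/3}$. Hence $J=3$ for $a=0$ and $J=12$ for $a=1$. Moreover, $J<\infty$ exactly when $-1<a<2$. The upper limit is the secant condition $a^3<8$ of [10].

For $a>2$, all principal minors of $G$ are positive, yet Theorem 3 applies. The eigenvalues of $\mathrm{He}(-G)$ are $-2(1+a)$, $a-2$ and $a-2$, so $\nu(G)=1$. It suffices that the center broadcasts $r^1+r^2+r^3$ and that the agents reverse the sign of their local gains.

**Example 2.** Let $M\ge3$. At each step an unknown agent $k$ acts on all the others with an unknown strength $|a|\le\bar a$, so that $y^k=r^k$ and $y^i=r^i-ar^k$ for $i\ne k$. A dimension-free bound (4) exists for some $p_i$ if and only if

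$$\bar a<2/\sqrt{M-1}.$$

Below this threshold, $\sum_ir^iy^i\ge(1-\bar a\sqrt{M-1}/2)|r|^2$. Thus (6) holds with $\psi_i(y)=\gamma y$ for small $\gamma>0$ and large equal $p_i$.

For the converse, put $\sigma=(M-1)^{-1/2}$ and $a=2\sigma$. Choose $k$ uniformly, and choose $l\in\{0,\dots,L\}$ with probability $\sigma^{-2l}/Z$, where $Z$ normalizes. Let $r^k=\pm\sigma^l$ with a fair sign, and let $r^i=\sigma r^k$ for $i\neq k$.

Then $r^i=y^i$ if $i=k$, and $r^i=-y^i$ otherwise. These two cases are equally likely given $y^i=\pm\sigma^l$ with $1\le l\le L$. Only the two extreme levels contribute to (7), so $\mathcal E_i=2/(MZ)$, while $\mathbb E|r|^2=2(L+1)/Z$. Hence (8) fails for large $L$.

For $M\ge6$ the threshold is below one. Strict diagonal dominance of every coupling matrix is therefore not enough, whatever weight update laws are used.

## VII. Epilogue

Under memoryless interactions, dimension-free distributed adaptation is equivalent to a one-step estimation problem. Memory and computation at the agents cannot improve on the guarantees (4) of the gradient law, whereas better measurements can.

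The converses use high-dimensional feature sequences chosen against the given laws, so they do not preclude better performance for a particular small basis. They also do not cover agents that communicate through the plant by adding probing inputs. For interactions with memory we obtained a criterion but not the exact cost, which remains open.

## Appendix

### Proof of Lemma 1

Drop the index $i$, and write $\tilde K_t=K_t+W$ and $\psi=\psi(y_t)$. Then

$$\|\tilde K_{t+1}\|_F^2=\|\tilde K_t\|_F^2-2r_t^\top\psi+|\psi|^2|\phi_t|^2\le\|\tilde K_t\|_F^2-\big(|r_t|^2-|r_t-\psi|^2\big).$$

Projection onto a ball containing $-W$ does not increase $\|\tilde K_{t+1}\|_F$. Multiply by $p_i$, sum over $i$ and $t$, and use (6). ∎

### Proof of Lemma 2

On a fixed support, $\mathbb E_\mu\ell$ and $\mathcal E_i(\mu)$ are continuous in the probabilities, so we may assume that these are rational. Draw $\omega_t=(\xi_t,s_t)$, $t<T$, independently from $\mu$. We construct features and weights for which the residual is exactly $\xi_t$. The construction is made separately for each agent, and we mostly drop its index. All random variables take finitely many values, so the laws need not be measurable.

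*Step 1: tables.* Let $\mathcal Y$ be the finite set of measurement values under $\mu$. Put $\hat\xi(y)=\mathbb E[\xi_t\mid y_t=y]$ and $\eta_t=\xi_t-\hat\xi(y_t)$. Let $\beta>0$ bound $|\eta_t|$ for all agents. Choose $n\ge2$ such that, for all agents, the conditional probabilities of $\eta_t$ given $y_t$ are multiples of $1/n$. There are arbitrarily large such $n$.

For $y\in\mathcal Y$, let the columns of $B_y\in\mathbb R^{m_i\times n}$ list the values of $\eta_t$ with their conditional frequencies. Then

$$B_y\mathbf 1=0,\qquad\|B_y\|_F^2\le n\beta^2.$$

Choose $k_t$ uniformly among the indices with $B_{y_t}e_{k_t}=\eta_t$, independently over time. Then $k_t$ is uniform on $\{1,\dots,n\}$ and independent of $y_t$.

Let $\pi$ be an independent uniform permutation. Define $B^\pi_ye_k=B_ye_{\pi(k)}$ and $l_t=\pi^{-1}(k_t)$, so that $B^\pi_{y_t}e_{l_t}=\eta_t$. Given $\pi$, the pairs $(y_t,l_t)$ are i.i.d., with $l_t$ uniform and independent of $y_t$. This distribution does not involve $\pi$. Hence the whole sequence $(y_t,l_t)$ is independent of $\pi$.

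*Step 2: features.* The feature space has a block $\mathbb R^n$ for each $y\in\mathcal Y$ and a block $\mathbb R^{m_i+1}$ for each $t<T$. Let $q$ be the largest total dimension among the agents, and pad the others with zeros. Fix $\theta\in(0,1)$.

Recursively, let $K_t$ be the output of the law on the data $(\phi_\tau,y_\tau)_{\tau<t}$. Let $Q_t$ be the orthogonal projector onto the row space of block $y_t$ of $K_t$. Its rank is at most $m_i$. By a fixed rule, choose a unit vector $v_t$ in the kernel of block $t$ of $K_t$. Let $\phi_t$ equal

$$\theta(I-Q_t)e_{l_t}\ \text{ on block }y_t,\qquad\sqrt{1-\theta^2}\,v_t\ \text{ on block }t,$$

and zero elsewhere. Then $|\phi_t|\le1$ and $K_t\phi_t=0$. By induction, $Q_t$ is a function of $y_t$ and $(y_\tau,l_\tau)_{\tau<t}$. Therefore $Q_t$, $l_t$ and $\pi$ are mutually independent.

*Step 3: weights.* Put $\Delta_t=B^\pi_{y_t}Q_te_{l_t}$. Let $W$ equal

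$$\theta^{-1}B^\pi_y\ \text{ on block }y,\qquad(1-\theta^2)^{-1/2}\big(\hat\xi(y_t)+\Delta_t\big)v_t^\top\ \text{ on block }t.$$

Then

$$(K_t+W)\phi_t=(\eta_t-\Delta_t)+\big(\hat\xi(y_t)+\Delta_t\big)=\xi_t.$$

Each outcome thus defines a scenario $(W,\phi,s)$ for the whole network. By induction on $t$, the laws running in this scenario produce exactly the weights $K_t$, residuals $\xi_t$ and measurements $y_t$ used above.

*Step 4: size of the weights.* The matrix $\mathbb E[B_y^{\pi\top}B^\pi_y]$ commutes with all permutation matrices, annihilates $\mathbf 1$ and has trace $\|B_y\|_F^2$. Hence

$$\mathbb E[B_y^{\pi\top}B^\pi_y]=\frac{\|B_y\|_F^2}{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big)\preceq2\beta^2I.$$

Since $\pi$ is independent of $(y_t,Q_t,l_t)$, and $l_t$ is uniform and independent of $Q_t$,

$$\mathbb E|\Delta_t|^2\le2\beta^2\,\mathbb E|Q_te_{l_t}|^2\le2\beta^2m_i/n.$$

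By Markov's inequality, $\sum_{i,t}|\Delta_t^i|^2\le4\beta^2mT/n$ with probability at least $1/2$. By the law of large numbers, with probability tending to one,

$$\sum_t|\hat\xi^i(y^i_t)|^2\le T\big(\mathcal E_i(\mu)+\varepsilon/2\big)\ \text{ for all }i,\qquad\sum_t\ell(\omega_t)\ge T(\mathbb E_\mu\ell-\varepsilon).$$

For large $T$ some outcome has all these properties. For that outcome,

$$\frac{\|W^i\|_F^2}T\le\frac{|\mathcal Y|\,n\beta^2}{\theta^2T}+\frac{\big(\sqrt{\mathcal E_i(\mu)+\varepsilon/2}+2\beta\sqrt{m/n}\big)^2}{1-\theta^2}.$$

Choose $\theta$ small, then $n$ large, and then $T$ large. None of these choices depends on the laws. ∎

### Proof of Lemma 3

Taking expectations in (6) and using (7) gives (8). Conversely, assume (8) and put $b(\omega)=\sum_ip_i|r^i|^2-\ell(\omega)$. Point masses in (8) show that $b\ge0$. Inequality (6) reads

$$\sum_ip_i|r^i-\psi_i(y^i(\omega))|^2-b(\omega)\le0.\tag{15}$$

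First restrict $\omega$ to a finite set $\Omega_0$, and restrict the finitely many relevant values of $\psi_i$ to a closed ball containing all $r^i$ that occur. For $\mu$ supported on $\Omega_0$, the mean of the left side of (15) is linear in $\mu$ and convex in $\psi$. Its minimum over $\psi$ is attained at the conditional means and is nonpositive by (8). The minimax theorem gives a $\psi$ satisfying (15) on $\Omega_0$.

Now, for each $i$ and each value $y$ of $y^i$, fix a point $\omega_{i,y}$ with that measurement. Inequality (15) at $\omega_{i,y}$ confines $\psi_i(y)$ to a closed ball $\mathcal B_{i,y}$ of radius $(b(\omega_{i,y})/p_i)^{1/2}$. The product of all these balls is compact by Tychonoff's theorem, and each $\omega$ defines a closed subset of it through (15).

These subsets have the finite intersection property. Indeed, given a finite $\Omega_0$, add the points $\omega_{i,y^i(\omega)}$ for all $i$ and $\omega\in\Omega_0$, and solve (15) on the enlarged set. Keep the values of $\psi$ used on $\Omega_0$, which lie in their balls, and set all other values to the centers of theirs. By compactness, some $\psi$ satisfies (15) on all of $\Omega$. ∎

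### Proof of Lemma 4

Put $\Theta=\sum_ip_iR_i^\top R_i-\Pi$, so that $b(\omega)=\omega^\top\Theta\omega$ in (15). We need matrices $F_i$ with

$$\Psi(F):=\sum_ip_i(R_i-F_iG_i)^\top(R_i-F_iG_i)-\Theta\preceq0.$$

Fix $X\succ0$. Let the columns of $A_i$ be a basis of $\ker G_i$, possibly empty, and put $A=[I\ A_1\cdots A_M]$. Let $a=(a_0,\dots,a_M)$ be centered Gaussian with covariance $(A^\top X^{-1}A+\varepsilon I)^{-1}$. Let $[a]$ be its coordinatewise rounding to a grid.

The variable $\psi_i(G_iA[a])$ is a measurable function of $(a_k)_{k\ne i}$. Given these blocks, $Aa$ has conditional covariance

$$\Sigma_i=A_i(A_i^\top X^{-1}A_i+\varepsilon I)^{-1}A_i^\top.$$

So no function of these blocks estimates $R_iAa$ with mean square error below $\mathrm{tr}(R_i\Sigma_iR_i^\top)$. Take expectations in (15) at $\omega=A[a]$, and let the mesh tend to zero. This gives

$$\sum_ip_i\,\mathrm{tr}(R_i\Sigma_iR_i^\top)\le\mathrm{tr}\big(\Theta\,\mathrm{cov}(Aa)\big).$$

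As $\varepsilon\to0$, $\mathrm{cov}(Aa)\to X$ because $A$ has full row rank. Also, $\Sigma_i$ tends to the conditional covariance of $\omega\sim\mathcal N(0,X)$ given $G_i\omega$. Gaussian conditional means are linear, so $\inf_F\mathrm{tr}(\Psi(F)X)\le0$.

This extends to singular $X\succeq0$, by applying it to $X+\varepsilon I$ and using $\mathrm{tr}\,\Psi(F)\ge-\mathrm{tr}\,\Theta$. The minimax theorem on the compact set $\{X\succeq0:\mathrm{tr}X=1\}$ gives $\inf_F\lambda_{\max}(\Psi(F))\le0$. The infimum is attained, because the function is continuous and coercive in the products $F_iG_i$. ∎

### Proof of Theorem 2

Let $J_{\rm p}$ and $J_{\rm d}$ be the infimum and the supremum in the statement, and put

$$J_0=\sup\{\mathbb E_\mu\ell:\ \mu\in\mathcal P,\ \mathcal E_i(\mu)\le\bar w_i^2\text{ for all }i\}.$$

Inequality (10) is (6) with $\psi_i(y)=N_iy/p_i$. Lemma 1 gives the last assertion and $J\le J_{\rm p}$. Taking expectations in (6) gives $J_{\rm d}\le J_{\rm p}$.

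A centered Gaussian with the same second moments as $\mu$ has the same mean cost. Its explained energies are given by the maximum in (7) over linear $\psi$ only, so they are no larger. Hence $J_0\le J_{\rm d}$. It remains to prove $J_0\le J$ and $J_{\rm p}\le J_0$.

Take a feasible $\mu$ and $\varepsilon>0$, and take $T$ and $q$ from Lemma 2. Put $a^2=T(1+\varepsilon/\min_i\bar w_i^2)$. Given any laws, form new laws that divide the measurements by $a$, run the given laws, and multiply their outputs by $a$. Apply Lemma 2 to the new laws, and divide the resulting $W^i$ and $s_t$ by $a$. This is a scenario for the given laws with $\|W^i\|_F\le\bar w_i$ and cost at least $T(\mathbb E_\mu\ell-\varepsilon)/a^2$. Letting $\varepsilon\to0$ gives $J_0\le J$.

Finally, suppose that $J_0<\infty$. The set $\mathcal P$ is convex, each $\mathcal E_i$ is convex by (7), and the point mass at zero is strictly feasible. By Lagrange duality under Slater's condition, there are $p_i\ge0$ with

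$$\mathbb E_\mu\ell-\sum_ip_i\mathcal E_i(\mu)\le J_0-\sum_ip_i\bar w_i^2\quad\text{for all }\mu\in\mathcal P.$$

Dilating $\mu$ by $a$ multiplies the left side by $a^2$. Letting $a\to\infty$ gives (8), and $a=0$ gives $\sum_ip_i\bar w_i^2\le J_0$. Inequality (8) persists for $p_i+\varepsilon$, and Lemmas 3 and 4 then give a solution of (10). Hence $J_{\rm p}\le J_0$. ∎

### Proof of Corollary 1

With $\Pi=I$, (10) implies (11). Conversely, under (11), scale $N$ so that $\mathrm{He}(NG)\succeq2I$ and take the $p_i$ large. Then (10) holds strictly.

With a broadcast $H$, condition (11) becomes $\mathrm{He}(NG+LH)\succ0$, where $N$ is local and $L$ is unrestricted. It forces $\mathrm{He}(NG)$ to be positive definite on $\ker H$, so $H$ has at least $\nu(G)$ rows. Conversely, take a minimizing $N$. Let the rows of $H$ be orthonormal eigenvectors for the nonpositive eigenvalues of $\mathrm{He}(NG)$, and let $L$ be a large multiple of $H^\top$. ∎

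### A construction for Theorems 3 and 4

Let $G$ be real or complex, and suppose that no local $N$ over the same field gives $\mathrm{He}(NG)\succ0$. As in [16], separate the subspace $\{\mathrm{He}(NG)\}$ from the positive definite cone. This gives $X\succeq0$ with $\mathrm{tr}X=1$ such that the diagonal blocks of $GX$ vanish. Let $\xi$ be centered Gaussian with covariance $X$, circularly symmetric in the complex case. Then, for each $i$, the block $\xi^i$ is independent of $G_i\xi$.

Let $n>m^2$ and $q\ge nm$. Regard the features of agent $i$ as $n\times m_i$ matrices, padded with zeros. Define

$$W^i\phi=m^{-1/2}\phi^\top w^i,$$

where $w^i$ is an independent uniform unit vector in $\mathbb R^n$. Then $\|W^i\|_F\le1$. We write $w$ for $w^i$.

Each row of a weight $K$ is also an $n\times m_i$ matrix. Let $P$ project onto the orthogonal complement of all columns of these matrices, so that $I-P$ has rank at most $m^2$. Put $\hat w=Pw/|Pw|$, with a measurable choice of unit vector in the range of $P$ if $Pw=0$. Let $Z$ be an independent matrix whose $n$ rows are i.i.d. copies of $\xi^{i\top}$. Define

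$$\Phi=\hat w\,\xi^{i\top}+(P-\hat w\hat w^\top)Z.\tag{16}$$

Then

$$K\Phi=0,\qquad\Phi^\top w=|Pw|\,\xi^i.\tag{17}$$

Given $(w,K)$, the vector $Z^\top\hat w$ is distributed as $\xi^i$ and is independent of $(P-\hat w\hat w^\top)Z$. Since $\xi^i$ is independent of $G_i\xi$, the pair $(\Phi,G_i\xi)$ is therefore distributed as $(PZ,G_i\xi)$. This distribution does not involve $w$.

Suppose that (16) is repeated with fresh copies of $(\xi,Z)$, each $K$ being a Borel function of the earlier pairs $(\Phi,G_i\xi)$. By induction, the sequence of pairs, and hence each projector $P$, is independent of $w$. Below, laws are extended by zero to data containing a feature of norm greater than one.

### Proof of Theorem 3

Put $n=\lfloor q/m\rfloor$ and $\alpha=(4nm)^{-1/2}$. Draw the $w^i$ and independent copies $\xi_t$, $Z^i_t$ for $t<T$.

For each agent and each message sequence that it can receive, define a *virtual run* using these same random variables. The law is given that message sequence, the measurements $y^i_t=\alpha G_i\xi_t$ and the features $\phi^i_t=(4n)^{-1/2}\Phi^i_t$. Here $\Phi^i_t$ is built by (16) from the current weight.

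Put $\delta'=1-(1+\delta)^{-2}$. If $|P_tw|<(1+\delta)^{-1}$, then one of at most $m^2$ orthonormal vectors spanning $\ker P_t$ has inner product with $w$ larger than $\sqrt{\delta'}/m$ in modulus. Since $P_t$ is independent of $w$, the spherical cap bound gives

$$\mathbb P\big(|P_tw|<(1+\delta)^{-1}\big)\le2m^2e^{-n\delta'/(2m^2)}.$$

Since $\mathrm{tr}X=1$, we have $\mathbb E\,e^{|\xi^i|^2/4}\le\sqrt2$. Therefore

$$\mathbb P(|\phi^i_t|>1)\le\mathbb P(\|Z^i_t\|_F^2>4n)\le(\sqrt2/e)^n.$$

All virtual runs together have at most $M2^{cq}e^{cq}$ steps. For small $c$ and large $q$, the probability that either event occurs at any of them is below $1/12$.

The variable $S=\sum_{t<T}|\xi_t|^2$ has $\mathbb ES=T$ and $\mathbb ES^2\le3T^2$. The Paley–Zygmund inequality gives $\mathbb P(S\ge T/2)\ge1/12$. Fix an outcome with $S\ge T/2$ on which neither event occurs in any virtual run.

Now build the actual scenario step by step, using the same formula for the features and the gains $\lambda^i_t=1/|P^i_tw^i|$. Suppose that the scenario is admissible before time $t$ and has produced the measurements $\alpha G\xi_\tau$, $\tau<t$. It could be continued with zero features, so the messages received so far by each agent begin one of its possible sequences. The agent's weight and feature at time $t$ thus agree with those of a virtual run. Hence $|\phi_t^i|\le1$ and $1\le\lambda^i_t\le1+\delta$.

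By (17), $r^i_t=\alpha|P^i_tw^i|\xi^i_t$, so (12) gives $y_t=\alpha G\xi_t$. This completes the induction. Finally,

$$\sum_{t<T}|r_t|^2\ge\frac{\alpha^2S}{(1+\delta)^2}\ge\frac{T}{8(1+\delta)^2q}.$$

Decreasing $c$ if necessary proves the claim. ∎

### Proof of Theorem 4

*2⇒1.* At each frequency the admissible matrices $N$ form a convex set, and admissibility is an open condition. A partition of unity gives a continuous periodic choice $N(\vartheta)$. Average it with $\overline{N(-\vartheta)}$, approximate it by a Fejér mean, and rescale. We obtain real local matrices $\mathsf N_k$, $|k|\le L$, whose transform satisfies $\mathrm{He}(\hat N\hat G)\succeq I$ at all frequencies.

Put $z_t=\sum_k\mathsf N_ky_{t-k}$, with $y$, $r$ and $\phi$ equal to zero at negative times. Use the delayed filtered-error law, in the spirit of [17],

$$K^i_{t+1}=K^i_t-\gamma\,z^i_{t-L}\phi^{i\top}_{t-L},\qquad K^i_0=0.$$

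It is causal and local. To prove (14), we may set $\phi_t=0$ and $d_t=0$ for $t\ge T$. With $\tilde K=K+W$, we have $|\tilde K^i_{t+L}\phi^i_t-r^i_t|\le\gamma\sum_{k=1}^L|z^i_{t-k}|$. Expanding $\|\tilde K^i_{t+L+1}\|_F^2$ and summing over $t\ge0$ and $i$ gives

$$2\gamma\sum_tz_t^\top r_t\le M+(2L+1)\gamma^2\|z\|_2^2.$$

By Parseval's identity, for some $c$ independent of $q$ and $T$,

$$2\sum_tz_t^\top r_t\ge\|r\|_2^2-c\|r\|_2\|d\|_2,\qquad\|z\|_2\le c(\|r\|_2+\|d\|_2).$$

For small $\gamma>0$, these inequalities bound $\|r\|_2^2$ by a constant times $1+\|d\|_2^2$. The squared weight increments sum to at most $\gamma^2\|z\|_2^2$, so (14) follows.

*1⇒2.* We allow the laws to use the current feature, and we may take $C>0$. Suppose that 2 fails at $\vartheta$, and apply the construction above to $G=\hat G(\vartheta)$. Put $A=5\sqrt{2C}$ and $\bar G=\sum_k\|\mathsf G_k\|$. Choose $\varepsilon>0$ with

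$$\varepsilon+\varepsilon\sqrt{2C}(1+\bar G)\le1/4.$$

Divide the horizon $T$ into blocks of length $L$, and put $\alpha=A\sqrt{2/T}$. For block $b$, draw a fresh $\xi_b$ and build $\Phi^i_b$ by (16) from $K^i_{bL-1}$. For $bL\le t<(b+1)L$, set

$$\rho_t=\alpha\,\mathrm{Re}(\xi_be^{\mathrm j\vartheta t}),\qquad y_t=\alpha\,\mathrm{Re}(G\xi_be^{\mathrm j\vartheta t}),\qquad\phi^i_t=\alpha\sqrt m\,\mathrm{Re}(\Phi^i_be^{\mathrm j\vartheta t}).$$

Give these measurements and features to the laws, and let $r$ be the resulting residual. Define $d=y-\mathsf G*r$, so that (13) holds. All sequence norms are taken over $t<T$, and $D^2$ denotes the sum of the squared weight increments. By (17),

$$r^i_t=|P^i_bw^i|\,\rho^i_t+(K^i_t-K^i_{bL-1})\phi^i_t.$$

We use four estimates.

1. We have $\mathbb E|\rho_t|^2=A^2/T$, and the blocks are independent. Thus $\|\rho\|_2\to A$ in probability as $T\to\infty$ with $L$ fixed.
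2. At $t=bL+l$, only lags $k>l$ contribute to $y_t-(\mathsf G*\rho)_t$. Its root mean square is at most $2AT^{-1/2}\sum_{k>l}\|\mathsf G_k\|$. Thus $\mathbb E\|y-\mathsf G*\rho\|_2^2\to0$ as $L\to\infty$, uniformly in $T$.
3. Since $P^i_b$ is independent of $w^i$, we have $\mathbb E(1-|P^i_bw^i|)^2\le\mathbb E(1-|P^i_bw^i|^2)\le m^2/n$. Also, $\xi_b$ is independent of $(P^i_b,w^i)$. So the first term of $r$ differs from $\rho$ by at most $m^2A^2/n$ in expected squared norm.
4. The second term of $r$ has norm at most $LD\max_{i,t}|\phi^i_t|$. For fixed $n$ and $L$, this maximum is $O(\sqrt{\log T/T})$ in probability.

Choose $L$ and $n$ large, and then $T$ large. With positive probability all features have norm at most one, and

$$\|\rho\|_2\ge A/2,\qquad\|y-\mathsf G*\rho\|_2\le\varepsilon A,\qquad\|r-\rho\|_2\le\varepsilon(A+D).$$

For such an outcome, $\|d\|_2\le\varepsilon(1+\bar G)(A+D)$. Then (14) gives

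$$(1/2-\varepsilon)(A+D)\le\|r\|_2+D\le\sqrt{2C}\,\big(1+\varepsilon(1+\bar G)(A+D)\big).$$

Hence $A\le4\sqrt{2C}$, a contradiction. ∎

### Proof of Proposition 1

Projection gives $|u^{a,i}_t|\le\bar w_i$ and $|r^i_t|\le2\bar w_i$. Suppose that $V_\tau(x_\tau)\le\bar V$ for all $\tau<t$. Assumption 1 and Lemma 1 give

$$V_t(x_t)\le V_0(x_0)+c_2\sum_{\tau<t}|r_\tau|^2\le\bar V.$$

By induction, the constraints hold at all times. Summing the last inequality of Assumption 1 gives

$$(1-\lambda)\sum_tV_t(x_t)\le V_0(x_0)+c_2\sum_ip_i\|W^i\|_F^2.$$

The lower bound on $V_t$ completes the proof. ∎
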